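# Limits of Softmax Policy Gradient Induce Sequential Equilibrium Outcomes in Generic Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for policy gradient in imperfect-information games rely on devices that keep every information set in play. We study what happens without them. Consider tabular softmax policy gradient in a finite $n$-player perfect-recall game, with no exploration, truncation or regularization. Gradients are either exact or estimated by one-trajectory REINFORCE with Robbins–Monro stepsizes.

We prove that whenever the policies converge, the limit is a Nash equilibrium. For almost all payoffs, it also has the outcome of a *sequential* equilibrium. In that case we identify the off-path beliefs: each deviation is weighted by the inverse of the loss it causes. We also give the exact asymptotics of every vanishing action probability. Conversely, every deterministic equilibrium of this kind attracts an open set of initializations.

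With vanishing stepsizes, convergence holds from every initialization in generic common-payoff games with imperfect information, and in generic general-sum games with perfect information. These results are necessarily asymptotic: with exact gradients, constant accuracy can take a number of iterations that is a tower of exponentials in the depth.

## 1 Introduction

Self-play with policy gradients is a standard way to train agents for competitive and cooperative games with hidden information. Kalogiannis and Farina (2025) gave it a last-iterate guarantee in two-player zero-sum extensive-form games (EFGs). Their players follow an exploration scheme, keep action probabilities away from zero, and regularize their utilities. They leave open the nature of the limit points of policy gradient in EFGs, asking for a counterpart of the theory of Giannou et al. (2022) for Markov games.

In an EFG, this question concerns behavior off the path of play. A Nash equilibrium may rest on a threat that nobody would carry out. Sequential equilibrium (Kreps and Wilson, 1982) excludes such threats by requiring optimal play, under consistent beliefs, even at information sets that are never reached. Policy gradient only learns where it plays, so it seems to have no way of meeting this requirement.

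> *Left to itself, which equilibria can policy gradient converge to, and what does it believe off the path of play?* (★)

Two obstacles stand in the way of an answer.

**Vanishing visitation.** Gradient domination needs a lower bound on reach probabilities. Without forced exploration these probabilities tend to zero, and a vanishing gradient no longer implies optimal play.

**Undetermined beliefs.** The best action at an unreached information set depends on ratios of vanishing probabilities. Those ratios are produced by the learning dynamics of other players, which in turn depend on the action chosen.

### 1.1 Contributions

We answer (★) for tabular softmax policies in finite perfect-recall games with any number of players.

- **Limits.** Every limit is a Nash equilibrium (Theorem 3.1). For generic payoffs, every limit is an *inverse-loss equilibrium*, a concept introduced here, and therefore has the outcome of a sequential equilibrium (Theorem 3.2).
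- **Attraction.** Every deterministic inverse-loss equilibrium attracts an open set of initializations. For REINFORCE this holds with high probability when the stepsizes are small (Theorem 3.3).
- **Global convergence.** With vanishing stepsizes, the policies converge from every initialization in generic common-payoff games and generic perfect-information games (Theorem 3.4).
- **The cost of not exploring.** Exact policy gradient can need non-elementary time to reach constant accuracy (Proposition 3.5).

For general games the first item must be conditional on convergence, since gradient play cycles in games such as matching pennies.

### 1.2 Overview of Techniques

**A hierarchy of clocks.** An information set learns at the rate at which it is visited. On the path of play, a bad action fades like $1/t$. The information sets behind it therefore receive about $\log t$ units of learning, and their own bad actions fade like $1/\log t$. The next level is reached with probability about $1/(t\log t)$, and so on. Each of these series diverges, so learning continues at every level. Two on-path mistakes in the same episode have probability about $1/t^2$, which is summable. The information sets that freeze as a result turn out not to affect incentives elsewhere.

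**Ruling out ties.** This picture requires every vanishing action to have a strictly positive loss. Generic payoffs do not ensure that for all equilibria, because off-path play can be tuned to create ties. We show that a tie in a *limit of the dynamics* forces an algebraic system with one more equation than it has unknowns.

**A hierarchy of potentials.** With common payoffs, each level of the hierarchy is asymptotically a gradient system on its own clock. This lets us prove convergence one level at a time.

### 1.3 Comparison to Related Work

| | Games | Visitation | Conclusion |
|---|---|---|---|
| Liu et al. (2024); Kalogiannis and Farina (2025) | two-player zero-sum EFG | enforced | approximate Nash, with rates |
| Giannou et al. (2022) | general-sum Markov | assumed | local attraction of certain Nash policies |
| Zhang et al. (2022) | Markov potential | assumed | Nash |
| This paper | generic $n$-player EFG | neither | sequential outcome, if convergent |
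| This paper | generic common-payoff EFG | neither | convergence to a sequential outcome |

For a single agent, Agarwal et al. (2021) prove asymptotic optimality of softmax policy gradient under an exploratory start distribution. We reuse their observation that the sum of the logits is conserved. Mei et al. (2020) establish the $1/t$ rate, and Li et al. (2023) prove exponential lower bounds even with an exploratory start. Mei et al. (2024) and Robertson et al. (2025) show that REINFORCE explores by itself in bandits and finite-horizon MDPs. Our Lemma A.1 is a version of that idea.

In game theory, learning from observed play generally yields only self-confirming equilibrium (Fudenberg and Levine, 1993). Even patient Bayesian learners can keep false beliefs two steps off the path (Fudenberg and Levine, 2006). Hendon et al. (1996a) obtain sequential equilibria from a fictitious play that also updates unreached information sets. Laslier and Walliser (2005) obtain backward induction in perfect-information games from a different reinforcement rule.

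Costlier mistakes are also rarer in proper equilibrium (Myerson, 1978), and inverse-loss probabilities arise in Harsanyi's (1973) logarithmically perturbed games. Our dimension count follows the method of Govindan and Wilson (2001).

## 2 Preliminaries

### 2.1 Extensive-Form Games

Fix a finite game tree with $n$ players, perfect recall and positive chance probabilities. An information set (*infoset*) $s$ is a set of histories and has $K_s$ actions. A profile $\pi$ assigns a distribution $\pi(\cdot|s)$ to each infoset. An action is *played* if its probability is positive.

Write $P^\pi(h)$ for the probability of reaching $h$, $P^\pi(h'|h)$ for that of reaching $h'$ from $h$, and $P^\pi(s)=\sum_{h\in s}P^\pi(h)$. Let $V_i^\pi(h)$ be player $i$'s expected payoff from $h$. If $i$ moves at $h$, the advantage of action $a$ is
$$A^\pi(h,a)=V_i^\pi(ha)-V_i^\pi(h).$$
The *outcome* of $\pi$ is its distribution over leaves.

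A pair $(\pi,\mu)$, where $\mu(\cdot|s)$ is a distribution on each $s$, is *consistent* if it is a limit of fully mixed profiles together with their Bayes beliefs. By the one-shot deviation principle (Hendon et al., 1996b), a consistent pair is a *sequential equilibrium* exactly when
$$\sum_{h\in s}\mu(h|s)A^\pi(h,a)\le0\quad\text{for all }(s,a).\tag{1}$$

The payoff vector $r(z)$ at each leaf $z$ lies in a fixed subspace $U\subseteq\mathbb R^n$ on which no coordinate vanishes identically. This covers general-sum, zero-sum and common-payoff games. Let $\mathcal U$ be the space of all such payoff assignments. *Generic* means outside a closed null subset of $\mathcal U$. This subset will not depend on the stepsizes or the initialization.

### 2.2 Policy Gradient

Policies are parametrized by $\pi(a|s)\propto e^{\theta(s,a)}$. The derivative of the mover's utility with respect to $\theta(s,a)$ is
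$$g(s,a)=\pi(a|s)\sum_{h\in s}P^\pi(h)A^\pi(h,a),\qquad\text{and}\qquad\sum_a g(s,a)=0.\tag{2}$$

**Definition 1 (Run).** A *run* is a sequence
$$\theta_{t+1}=\theta_t+\eta_t\,g(\theta_t)+\xi_t,$$
where the stepsizes are positive and bounded, $\sum_t\eta_t=\infty$, and the series $\sum_t\xi_t$ converges.

Exact policy gradient is the case $\xi_t=0$. REINFORCE (Williams, 1992) samples one leaf $z$. At each of player $i$'s moves $(s,a)$ on the way to $z$, it adds $\eta_t r_i(z)\nabla\log\pi(a|s)$ to the logits. This estimator is bounded and unbiased. If $\sum_t\eta_t^2<\infty$, its accumulated noise is an $L^2$-bounded martingale, so REINFORCE is almost surely a run. Every statement about all runs thus holds almost surely for REINFORCE.

A subscript $t$ denotes evaluation at $\pi_t$. Put $\tau_t=\sum_{u<t}\eta_u$ and, for large $t$,
$$L_0=\tau_t,\qquad L_{k+1}=\log L_k,\qquad \Lambda_0=1,\qquad\Lambda_{k+1}=L_0L_1\cdots L_k.$$
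Then $dL_k/d\tau=1/\Lambda_k$, so the partial sums of $\eta_t/\Lambda_k$ are asymptotic to $L_k$. We write $x_t\sim y_t$ when $x_t/y_t\to1$.

## 3 Main Results

### 3.1 Inverse-Loss Equilibrium

Fix a profile $\pi$. A *deviation* is a pair $(s,a)$ with $\pi(a|s)=0$.

**Definition 2 (Ranks).** Let $\mathcal H_0$ be the set of histories containing no deviation. For $k=0,1,\dots$ define:

- $\mathcal S_k$, the infosets of *rank* $k$: those that meet $\mathcal H_k$ but no earlier $\mathcal H_j$;
- $\mathcal D_k$, the deviations at infosets of rank $k$;
- $\mathcal H_{k+1}$, the histories that equal or extend some $ha$ without further deviation, where $(s,a)\in\mathcal D_k$ and $h\in s\cap\mathcal H_k$.

An infoset is *live* if it has a rank, and *dormant* otherwise.

Let $m_s$ be the number of played actions at $s$, and let $\kappa_s=m_s/K_s$.

**Definition 3 (Inverse-loss equilibrium).** Put $w(h)=P^\pi(h)$ on $\mathcal H_0$. Given $w$ on $\mathcal H_k$, define for $s\in\mathcal S_k$
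$$w(s)=\sum_{h\in s\cap\mathcal H_k}w(h),\qquad \mu(h|s)=\frac{w(h)}{w(s)}\ \text{ for }h\in s\cap\mathcal H_k,$$
with $\mu(h|s)=0$ elsewhere on $s$. The *loss* of an action is
$$\Delta(s,a)=-\sum_{h\in s}\mu(h|s)A^\pi(h,a).$$
The profile is *balanced at rank $k$* if all played actions at rank $k$ have zero loss. It *passes rank $k$* if, in addition, $\Delta>0$ on $\mathcal D_k$. In that case, for $h'\in\mathcal H_{k+1}$ with last deviation $(s,a)$ made at $h$, set
$$w(h')=y(s,a)\,\mu(h|s)\,P^\pi(h'|ha),\qquad\text{where } y(s,a)=\frac{\kappa_s}{\Delta(s,a)}.\tag{3}$$
An *inverse-loss equilibrium* is a profile that passes every rank.

Behavior at dormant infosets does not enter this definition. More precisely, the restriction of $\pi$ to $\mathcal S_{\le k}$ determines the sets $\mathcal H_{\le k},\mathcal S_{\le k},\mathcal D_{\le k}$, the losses below rank $k$, and the beliefs and balance at rank $k$.

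**Lemma 3.1.** *Every inverse-loss equilibrium agrees, at its live infosets, with a sequential equilibrium whose beliefs there are $\mu$. In particular, the two have the same outcome.*

**Example.** Not every sequential outcome arises in this way. In the beer–quiche game (Cho and Kreps, 1987), a sender is strong with probability $0.9$. The sender earns $1$ for their preferred breakfast (beer if strong, quiche if weak) and $2$ for avoiding a challenge. The receiver sees the breakfast and earns $1$ for challenging a weak sender or sparing a strong one. Pooling on either breakfast is a sequential outcome.

Suppose both types choose quiche, and beer is challenged with probability $q$. Switching to beer loses $2q-1$ for the strong type and $2q+1$ for the weak type, so passing rank $0$ requires $q>1/2$. By (3), beer is then attributed to the strong type with probability $(2q+1)/(4q)\ge3/4$. Challenging is strictly worse, so rank $1$ fails. Pooling on beer, with quiche challenged, passes both ranks. Both conclusions survive small changes of the payoffs. The prior plays no role in the off-path belief.

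### 3.2 Limit Points

**Theorem 3.1.** *For any payoffs, if a run satisfies $\pi_t\to\pi$, then $\pi$ is a Nash equilibrium.*

**Theorem 3.2.** *For generic payoffs, there are finitely many inverse-loss equilibria, up to behavior at dormant infosets. If a run satisfies $\pi_t\to\pi$, then:*

1. *$\pi$ is an inverse-loss equilibrium, so its outcome is that of a sequential equilibrium.*
2. *At each $s\in\mathcal S_k$, the Bayes beliefs converge to $\mu(\cdot|s)$, and $P_t(s)\sim w(s)/\Lambda_k$. For $(s,a)\in\mathcal D_k$,*
$$\pi_t(a|s)\sim\frac{\kappa_s}{w(s)\,\Delta(s,a)\,L_k}.\tag{4}$$
3. *At dormant infosets, the logits converge to finite values.*

Item 3 explains why the conclusion concerns outcomes. At a dormant infoset, even a strictly dominated action keeps positive probability.

### 3.3 Attraction

**Theorem 3.3.** *Let $\pi$ be an inverse-loss equilibrium that is deterministic at its live infosets, and fix an upper bound on the stepsizes. There are a nonempty open set $\Theta$ and a constant $C$ with the following property. From any $\theta_0\in\Theta$, exact policy gradient converges to a profile that agrees with $\pi$ at its live infosets. REINFORCE does so with probability at least $1-C\sum_t\eta_t^2$.*

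For generic payoffs, Theorems 3.2 and 3.3 give an exact characterization of the limits that are deterministic at live infosets. Up to dormant behavior, they are precisely the inverse-loss equilibria with that property.

### 3.4 Global Convergence

**Theorem 3.4.** *Consider any run with $\eta_t\to0$, from any initialization.*

1. *In a generic common-payoff game, $\pi_t$ converges, and all conclusions of Theorem 3.2 hold.*
2. *In a perfect-information game where backward induction meets no ties, $\pi_t$ converges to the subgame-perfect equilibrium at every node.*

The absence of ties in part 2 is a generic condition.

### 3.5 The Cost of Not Exploring

By (4), mistakes at rank $k$ disappear only as the inverse of a $k$-fold logarithm. The same effect can delay approximate optimality on the path of play. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$.

**Proposition 3.5.** *For every $H\ge12$, there is a one-player game with $2H$ binary decisions and payoffs in $[0,1]$ on which exact policy gradient, started from the uniform policy with stepsizes at most $1$, is at least $1/2$-suboptimal at every iteration $t<\mathrm{tow}(H)$.*

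## 4 Discussion

**Conclusion.** In generic games, softmax policy gradient generates enough mistakes to test every threat that matters, and their frequencies select specific beliefs. Added exploration is therefore unnecessary for the limit to be an equilibrium. Some modification, such as that of Kalogiannis and Farina (2025), is necessary for a polynomial rate.

**Future directions.** We do not know whether the sequential-outcome conclusion holds for all payoffs. We have not determined which mixed inverse-loss equilibria attract. Our analysis also leaves out constant-stepsize REINFORCE and policies that share parameters across infosets.

# Appendix

Throughout, $c$ and $C$ are positive constants that may change between occurrences. Given a run, put $\bar\theta_t=\theta_t+\sum_{u\ge t}\xi_u$. Then
$$\bar\theta_t-\theta_t\to0,\qquad\bar\theta_{t+1}=\bar\theta_t+\eta_tg(\theta_t),\qquad \sum_a\bar\theta_t(s,a)\text{ is constant in }t.$$
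Define the *clocks*
$$\ell_t(h)=\sum_{u<t}\eta_uP_u(h),\qquad \ell_t(s)=\sum_{h\in s}\ell_t(h),\qquad \ell_t(s,a)=\sum_{h\in s}\ell_t(ha).$$
By (2), each step of $\bar\theta(s,a)$ is at most $C$ times the corresponding increment of $\ell(s,a)$. Let $A_t(s,a)$ be the average of $A_t(h,a)$ under the Bayes belief of $\pi_t$.

## A A Single Information Set

**Lemma A.1.** *If $\ell_\infty(s)<\infty$, the logits at $s$ converge. If $\ell_\infty(s)=\infty$, then $\ell_\infty(s,a)=\infty$ for every $a$.*

*Proof.* The first claim follows from the bound on the steps.

For the second, suppose $\ell_\infty(s,a)<\infty$. Then $\bar\theta_t(s,a)$ is bounded. For any action $b$, whenever $\bar\theta_t(s,b)\le0$ we have $\pi_t(b|s)\le C\pi_t(a|s)$. So the steps that $\bar\theta(s,b)$ takes from nonpositive values have finite total length. All steps are bounded, and hence $\bar\theta_t(s,b)$ is bounded below.

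Since their sum is constant, all logits at $s$ are bounded. Thus $\pi_t(a|s)\ge c$, which gives $\ell_\infty(s)<\infty$. ∎

**Lemma A.2.** *Let $\pi_t(\cdot|s)\to\pi(\cdot|s)$ and $N_t\to\infty$. Suppose that, along a subsequence, $\ell_t(h)/N_t\to v(h)<\infty$ for all $h\in s$. Suppose also that $A_t(h,b)\to A^\pi(h,b)$ whenever $v(h)>0$ and $b$ is played. Then $\sum_hv(h)A^\pi(h,b)=0$ for every played $b$.*

*Proof.* By (2) and weighted averaging, along the subsequence,
$$\frac{\bar\theta_t(s,b)}{N_t}\to\pi(b|s)\sum_hv(h)A^\pi(h,b)$$
for every $b$. These limits sum to zero and vanish at unplayed actions. They are equal across played actions, whose logit differences converge. So they all vanish. ∎

**Lemma A.3.** *Suppose $\ell_t:=\ell_t(s)\to\infty$, $\pi_t(\cdot|s)\to\pi(\cdot|s)$, and $A_t(s,b)\to-\Delta_b$ for all $b$. Let $a$ be unplayed. Then $\Delta_a\ge0$, and:*

1. *if $\Delta_a>0$, then $\ell_t(s,a)=O(\log\ell_t)$;*
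2. *if $\Delta_a=0$, then $\ell_t(s,a)/\log\ell_t\to\infty$;*
3. *if $\Delta_b>0$ for all unplayed $b$, then $\pi_t(a|s)\sim\kappa_s/(\Delta_a\ell_t)$.*

*Proof.* Write $K=K_s$ and $m=m_s$, and set
$$u_t(b)=e^{-\bar\theta_t(s,b)},\qquad Z_t=\sum_b\frac1{u_t(b)},\qquad I_t=1+\sum_{j<t}\frac{\ell_{j+1}-\ell_j}{Z_j}.$$
Then $\pi_t(b|s)\sim1/(Z_tu_t(b))$, and $\prod_bu_t(b)$ is constant. Since $\prod_b\pi_t(b|s)\to0$, we get $Z_t\to\infty$. Played actions satisfy $u_t(b)\sim1/(\pi(b|s)Z_t)$, so
$$Z_t^m\sim c\prod_{b\text{ unplayed}}u_t(b).\tag{5}$$

For unplayed $b$, the step $\eta_tg_t(s,b)$ tends to zero. Expanding the exponential gives
$$u_{t+1}(b)-u_t(b)=(\Delta_b+o(1))(I_{t+1}-I_t).$$
Hence $u_t(b)=O(I_t)$, and (5) gives $Z_t=O(I_t^{K-1})$. Therefore $I_t\to\infty$ and $u_t(b)/I_t\to\Delta_b$. In particular, $\Delta_b\ge0$.

The increments of $I_t$ are bounded, and $\ell_{t+1}-\ell_t=Z_t(I_{t+1}-I_t)$ with $c\le Z_t\le CI_t^{K-1}$. So $\log\ell_t$ and $\log I_t$ are within constant factors for large $t$. The increments of $\ell_t(s,a)$ are asymptotic to $(I_{t+1}-I_t)/u_t(a)$. Thus
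$$\ell_t(s,a)/\log I_t\to1/\Delta_a\in(0,\infty],$$
which proves items 1 and 2.

In case 3, (5) gives $Z_t\sim cI_t^{K/m-1}$. Summing increments yields $\ell_t\sim(m/K)Z_tI_t$. Hence $\pi_t(a|s)\sim1/(\Delta_aZ_tI_t)\sim\kappa_s/(\Delta_a\ell_t)$. ∎

**Proof of Theorem 3.1.** Fix player $i$. By perfect recall, at an infoset $s$ of $i$ we can write $P_t(s)=x_t(s)\rho_t(s)$. Here $x_t(s)$ is the product of $i$'s own action probabilities, and $\rho_t(s)$ is the bounded contribution of chance and the other players. Call $s$ *relevant* if $\rho(s)=\lim_t\rho_t(s)>0$. Beliefs converge at relevant infosets, because $x_t(s)$ cancels.

Every relevant infoset has an infinite clock. This is immediate if $i$ has not moved before $s$. Otherwise, let $(s',a')$ be $i$'s previous move. Then $s'$ is relevant, and eventually $P_t(s)\ge cP_t(s')\pi_t(a'|s')$. The claim follows by induction from Lemma A.1.

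Lemma A.2, with $N_t=\ell_t(s)$, and Lemma A.3 now show that $A(s,a):=\lim_tA_t(s,a)\le0$ at relevant infosets. Consider another policy $\pi_i'$, with own reach probabilities $x'$. Telescoping $V_i^\pi$ along a play of $(\pi_i',\pi_{-i})$ shows that the gain from switching is
$$\sum_{s\text{ relevant}}x'(s)\rho(s)\sum_a\pi_i'(a|s)A(s,a)\le0.\qquad∎$$

## B Properties of Inverse-Loss Equilibria

### B.1 Reach Probabilities

Let $\pi_t$ be any sequence of fully mixed profiles, and let $\tau_t\to\infty$. We say that **$(\mathrm P_k)$** holds for $\pi$ if:

- $\pi_t\to\pi$ on $\mathcal S_{\le k}$;
- $\pi$ passes all ranks below $k$;
- (4) holds at all ranks below $k$.

The set $\mathcal H_{\le k}$ is closed under prefixes. Any history outside it leaves it at a unique point, by making a deviation in $\mathcal D_i$ at a history in $\mathcal H_j$, where $i\le j\le k$. If $i=j$, then necessarily $j=k$. If $i<j$, call the history *stray*.

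**Lemma B.1.** *Assume $(\mathrm P_k)$.*

1. *$\Lambda_jP_t(h)\to w(h)$ for $h\in\mathcal H_j$ and $j\le k$.*
2. *A stray history has probability $o(1/\Lambda_l)$ for every $l$. Along a run, its clock is finite.*
3. *For $s\in\mathcal S_k$, we have $\Lambda_kP_t(s)\to w(s)$, and the beliefs converge to $\mu(\cdot|s)$. Along a run, $\ell_t(s)\sim w(s)L_k$.*

*Proof.* Item 1 follows by induction on $j$ from (3) and (4).

A stray history that leaves from $\mathcal H_j$ has probability $O(1/(\Lambda_jL_{j-1}))$. Any fixed product of $L_j,L_{j+1},\dots$ is $o(L_{j-1})$. Moreover,
$$\int^\infty\frac{d\tau}{\Lambda_jL_{j-1}}=\int^\infty\frac{dL_{j-1}}{L_{j-1}^2}<\infty.$$
This proves item 2.

For item 3, a history in $s\setminus\mathcal H_k$ lies outside $\mathcal H_{\le k}$. It is either stray or leaves $\mathcal H_k$ by an action of vanishing probability. In both cases its probability is $o(1/\Lambda_k)$. ∎

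**Proof of Lemma 3.1.** Take $\tau_t=t$, with $t$ large. At live infosets, give each deviation exactly the probability on the right of (4), and rescale the played actions accordingly.

Treat each dormant infoset as a separate agent who receives its owner's payoff and must give every action probability at least $1/t$. Payoffs are affine in each agent's choice, so these agents have a Nash equilibrium. This completes a fully mixed profile $\pi_t$. Along a subsequence, the profiles and their beliefs converge to a consistent pair $(\pi',\mu')$.

At a dormant infoset, an action that is not conditionally optimal under $\pi_t$ has probability $1/t$. So (1) holds there in the limit. At live infosets, $\pi'=\pi$, and $\mu'=\mu$ by Lemma B.1. The losses there do not depend on dormant behavior and are nonnegative. So (1) holds everywhere. ∎

### B.2 Generic Payoffs

Suppose $\pi$ passes all ranks below $k$ and is balanced at rank $k$. For any nonzero $y\in\mathbb R_{\ge0}^{\mathcal D_k}$, define $w_y$ on $\mathcal H_{k+1}$ by the first formula in (3). Call $(\pi,y)$ a *$k$-pair* if
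$$\sum_{h\in s\cap\mathcal H_{k+1}}w_y(h)A^\pi(h,b)=0\quad\text{for all }s\in\mathcal S_{k+1}\text{ and all played }b.\tag{6}$$
For $e=(s,a)$, write $\kappa_e=\kappa_s$. The pair is *singular* if $y_e\Delta_e=0$ for all $e\in\mathcal D_k$. It is *regular* if $y_e\Delta_e=\kappa_e$ for all $e\in\mathcal D_k$.

**Lemma B.2.** *For generic payoffs and every $k$:*

1. *there is no singular $k$-pair;*
2. *regular $k$-pairs give only finitely many values of $(\pi|_{\mathcal S_{\le k+1}},y)$;*
3. *profiles balanced at rank $0$ give only finitely many values of $\pi|_{\mathcal S_0}$.*

*Proof.* Fix $k$, the supports of $\pi$, and the support $D$ of $y$. There are finitely many choices, and each determines the ranks. Let $\mathcal R$ consist of $\mathcal S_{\le k}$ and the infosets of $\mathcal S_{k+1}$ that carry positive $w_y$-weight.

*Unknowns.* Take the played probabilities on $\mathcal R$ and positive numbers $y_e$ for $e\in\mathcal D_{<k}\cup D$. They range over a semialgebraic set of dimension
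$$d=\sum_{s\in\mathcal R}(m_s-1)+|\mathcal D_{<k}|+|D|.$$
Through the first formula in (3), they determine beliefs on $\mathcal R$ as rational functions that do not involve the payoffs. Define losses on $\mathcal R$ using these beliefs.

*Equations.* At each $s\in\mathcal R$, omit one played action and require zero loss for the other played actions. For $e\in\mathcal D_{<k}$, require $\Delta_e=\kappa_e/y_e$. For $e\in D$, require $\Delta_e=\kappa_e/y_e$ in the regular case and $\Delta_e=0$ in the singular case.

These are $d$ equations. They involve $\pi$ only on $\mathcal R$, since the continuations being evaluated visit no other infoset with positive probability. For fixed unknowns they are affine in the payoffs.

*Independence.* Fix $s\in\mathcal R$ with owner $i$. Choose $v\in U$ with $v_i=1$, and numbers $\beta_a$ with $\sum_a\pi(a|s)\beta_a=0$. Add $\beta_av$ to every leaf that follows $(s,a)$. The value vector of a history changes by $\beta_av$ if that history has passed through $(s,a)$, and is unchanged otherwise. So advantages change by $\beta_a$ at $s$ and do not change elsewhere. The numbers $\beta_a$ are free except at the omitted action. Hence the $d$ equations have linearly independent linear parts.

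*Dimension count.* In the regular case, the semialgebraic set of solutions (unknowns and payoffs together) has dimension $\dim\mathcal U$. Its projection to $\mathcal U$ therefore has finite fibers outside a semialgebraic set of lower dimension.

In the singular case, rescaling $(y_e)_{e\in D}$ changes no equation. We may thus impose $\sum_{e\in D}y_e=1$. The solution set then has dimension $\dim\mathcal U-1$, so its projection has lower dimension than $\mathcal U$.

Item 3 is the same count with $\mathcal R=\mathcal S_0$ and no variables $y_e$. Finally, a finite union of lower-dimensional semialgebraic sets has null closure. ∎

## C Limit Points

**Lemma C.1.** *If a run satisfies $(\mathrm P_k)$, then $\pi$ is balanced at rank $k$. If the payoffs are generic and also $\pi_t\to\pi$ on $\mathcal S_{k+1}$, then $(\mathrm P_{k+1})$ holds.*

*Proof.* Balance follows from Lemmas B.1 and A.2 with $N_t=L_k$.

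Under the additional hypotheses, $A_t(s,a)\to-\Delta(s,a)$ for all actions at rank $k$. Lemma A.3 gives $\Delta\ge0$ on $\mathcal D_k$. Suppose that one of these losses is zero.

Put $N_t=\sum_{e\in\mathcal D_k}\ell_t(e)$. By Lemma A.3, $N_t/\log L_k\to\infty$, while $\ell_t(e)=O(\log L_k)$ whenever $\Delta_e>0$. Along a subsequence, $\ell_t(e)/N_t\to y_e$ for a probability vector $y$ with $y_e\Delta_e=0$ for all $e$.

Take $h'\in s'\in\mathcal S_{k+1}$. If $h'$ is stray, its clock is finite. Otherwise it leaves $\mathcal H_{\le k}$ at some $h\in\mathcal H_k$ by some $(s,a)\in\mathcal D_k$, and
$$P_t(h')=P_t(s)\pi_t(a|s)\big(\mu(h|s)P^\pi(h'|ha)+o(1)\big).$$
Along the subsequence, $\ell_t(h')/N_t$ therefore tends to $w_y(h')$ if $h'\in\mathcal H_{k+1}$, and to zero otherwise. Lemma A.2 now gives (6). So $(\pi,y)$ is a singular $k$-pair, contradicting Lemma B.2.

Thus $\pi$ passes rank $k$. Lemma A.3(3), together with $\ell_t(s)\sim w(s)L_k$, gives (4) at rank $k$. ∎

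**Proof of Theorem 3.2.** If $\pi_t\to\pi$, then $(\mathrm P_0)$ holds, and Lemma C.1 gives $(\mathrm P_k)$ for all $k$. Items 1 and 2 follow from this and Lemmas 3.1 and B.1.

For large $k$, the set $\mathcal D_k$ is empty. Every history in a dormant infoset is then stray, so item 3 follows from Lemmas B.1 and A.1.

For finiteness, an inverse-loss equilibrium whose highest rank is $k+1$ yields a regular $k$-pair. One whose highest rank is $0$ is balanced at rank $0$. Apply Lemma B.2. ∎

## D Attraction

**Proof of Theorem 3.3.** Shift time by setting $\tau_t=\tau_0+\sum_{u<t}\eta_u$, where $\tau_0$ will be large. Let $\bar k$ be the highest rank. We will choose
$$0<\delta\ll\delta_0\ll\dots\ll\delta_{\bar k}\ll1.$$
For now, assume $\|\bar\theta_t-\theta_t\|_\infty\le\delta$ for all $t$.

At $s\in\mathcal S_k$, let $a^*$ be the played action and $K=K_s$, so that $\kappa_s=1/K$. For $a\ne a^*$, define
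$$x^s_t(a)=\bar\theta_t(s,a)-\bar\theta_t(s,a^*)+\log\big(Kw(s)\Delta(s,a)L_k\big).$$
We claim that the conditions $\|x_t^s\|_2\le\delta_k$, for all $k$ and $s\in\mathcal S_k$, are preserved by one step.

Suppose they hold at time $t$. Below, $o(1)$ tends to zero as $\tau_0\to\infty$, uniformly in $t$ and in dormant behavior. At live infosets, $\pi_t=\pi+o(1)$. Each deviation of rank $j$ has the probability on the right of (4), up to a factor $1+O(\delta_j)+o(1)$.

Fix $s\in\mathcal S_k$ and put $\varepsilon=\delta+\sum_{j<k}\delta_j+o(1)$. A history in $s\cap\mathcal H_k$ contains one deviation of each lower rank, so $\Lambda_kP_t(h)=w(h)+O(\varepsilon)$. The other histories in $s$ have $\Lambda_kP_t(h)=o(1)$, by the estimates in Lemma B.1. Hence (2) gives
$$g_t(s,a)=-\frac{e^{x_t^s(a)}/K+O(\varepsilon)}{\Lambda_{k+1}}\qquad(a\ne a^*).$$

Let $\gamma_t=\eta_t/\Lambda_{k+1}$. The increment of $\log L_k$ is $\gamma_t(1+o(1))$, and $g_t(s,a^*)=-\sum_{a\ne a^*}g_t(s,a)$. Dropping the superscript $s$,
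$$x_{t+1}(a)=x_t(a)+\gamma_t\Big(1-\frac1K\Big(e^{x_t(a)}+\sum_{b\ne a^*}e^{x_t(b)}\Big)+O(\varepsilon)\Big).$$
Apart from the error term, the drift vanishes at $x=0$. Its Jacobian there is $-(I+\mathbf 1\mathbf 1^\top)/K$, a symmetric matrix with eigenvalues in $[-1,-1/K]$. Since $\gamma_t\le1$ for large $\tau_0$,
$$\|x_{t+1}\|_2\le(1-\gamma_t/K)\delta_k+C\gamma_t(\delta_k^2+\varepsilon).$$
Choose the $\delta_k$ from the highest rank downward, then $\delta$, then $\tau_0$, so that $C(\delta_k^2+\varepsilon)\le\delta_k/K$ at every live infoset. This proves the claim.

Let $\Theta$ be the set of initial logits for which all $\|x_0^s\|_2<\delta_k/2$ when computed with $\theta_0$ in place of $\bar\theta_0$. This set is open and nonempty. For small $\delta$, the invariant conditions hold at time $0$ whenever $\theta_0\in\Theta$. They then hold forever, so $\pi_t\to\pi$ at live infosets. Histories in dormant infosets obey the summable bound for stray histories, so their logits converge too.

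With exact gradients, $\bar\theta_t=\theta_t$. For REINFORCE, Doob's inequality shows that all partial sums of $\xi_t$ have sup-norm at most $\delta/2$ with probability at least $1-C\sum_t\eta_t^2$. On that event all tail sums have sup-norm at most $\delta$, as required. ∎

## E Global Convergence

We use an elementary form of a standard stochastic-approximation argument (see Benaïm, 1999).

**Lemma E.1.** *Let $x_t$ lie in a compact subset of Euclidean space on which $\Psi$ and $D\ge0$ are continuous. Suppose $\Psi$ takes finitely many values on $\{D=0\}$. Let $\gamma_t>0$ satisfy $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$, and assume*
$$\|x_{t+1}-x_t\|=O(\gamma_t),\qquad\Psi(x_{t+1})\le\Psi(x_t)-\gamma_t\big(D(x_t)-o(1)\big).$$
*Then the accumulation points of $x_t$ form a connected subset of $\{D=0\}$.*

*Proof.* If $\Psi(x_t)$ did not converge, it would cross upward infinitely often some nontrivial closed interval containing no value taken on $\{D=0\}$. On the preimage of that interval, $D\ge c$, so $\Psi$ eventually decreases there. Its increments vanish, so such crossings are impossible.

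If $D>0$ at an accumulation point, each late visit close to that point would lower $\Psi$ by a fixed amount. This contradicts convergence. Connectedness follows because the steps tend to zero. ∎

**Proof of Theorem 3.4(1).** We construct $\pi$ satisfying $(\mathrm P_k)$ by induction on $k$.

**Rank $0$.** Apply Lemma E.1 to the profiles $\mathrm{softmax}(\bar\theta_t)$. Take $\gamma_t=\eta_t$, let $\Psi$ be minus the common utility, and let $D=\|g\|_2^2$. Both functions are polynomials in the profile, and the descent inequality follows from Taylor's theorem in the logits.

The zeros of $D$ are the profiles balanced at rank $0$. By Lemma B.2 they have finitely many outcomes. By connectedness, all accumulation points have the same outcome. An outcome determines $\mathcal S_0$ and the policy on it, so $(\mathrm P_0)$ holds.

Now assume $(\mathrm P_k)$. If $\mathcal D_k$ is empty, all remaining infosets have finite clocks, and Lemma A.1 completes the proof. Otherwise proceed as follows.

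**Step 1: a reduced gradient system.** Let $q$ denote a policy on the infosets outside $\mathcal S_{\le k}$. For $e\in\mathcal D_k$, let $\Delta_e(q)$ be the loss under the profile $(\pi|_{\mathcal S_{\le k}},q)$. Define
$$W(p,q)=\sum_{e\in\mathcal D_k}p_e\Delta_e(q),\qquad p\in\mathbb R^{\mathcal D_k}_{\ge0}.$$

For $e=(s,a)\in\mathcal D_k$, put
$$\log p_t(e)=\bar\theta_t(s,a)-\frac1{m_s}\sum_{b\text{ played}}\bar\theta_t(s,b)+c_s.$$
The played probabilities converge, so the constant $c_s$ can be chosen to make $p_t(e)\sim w(s)\pi_t(a|s)$. In particular, $p_t\to0$.

Because the sum of the logits is conserved, the increment of $\log p_t$ equals $B$ times the increment of $(\bar\theta_t(e))_{e\in\mathcal D_k}$. Here $B$ is block diagonal, with block $I+\mathbf 1\mathbf 1^\top/m_s$ at $s$. It satisfies $B\succeq I$ and $B\kappa=\mathbf 1$.

Outside $\mathcal S_{\le k}$, stray histories contribute a summable amount to the updates. Absorb this amount into $\xi_t$, and let $\vartheta_t$ be the resulting corrected logits. Then $q_t=\mathrm{softmax}(\vartheta_t)$ differs from the actual policy by $o(1)$.

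Every other history in these infosets follows some $ha$, with $h\in s\cap\mathcal H_k$ and $e=(s,a)\in\mathcal D_k$. For such a move,
$$P_t(ha)\sim\mu(h|s)p_t(e)/\Lambda_k.$$
Payoffs are common, and the value of $h\in\mathcal H_k$ under $(\pi|_{\mathcal S_{\le k}},q)$ does not depend on $q$. With $\lambda_t=\eta_t/\Lambda_k$, formula (2) therefore gives
$$\begin{aligned}\log p_{t+1}-\log p_t&=-\lambda_t\big(B\nabla_{\log p}W+o(\|p_t\|)\big),\\ \vartheta_{t+1}-\vartheta_t&=-\lambda_t\big(\nabla_\vartheta W+o(\|p_t\|)\big).\end{aligned}\tag{7}$$

**Step 2: $\|p_t\|=O(1/L_k)$.** The gradient $\nabla W$ in the coordinates $(\log p,\vartheta)$ is linear in $p$ and polynomial in $q$. It thus extends to all $p\ge0$ and to boundary policies $q$.

By Lemma C.1, $\pi$ is balanced at rank $k$. A zero of $\nabla W$ with $p\ne0$ would therefore be a singular $k$-pair. Lemma B.2 and compactness give $\|\nabla W\|\ge c\|p\|$.

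The Hessian of $W$ is $O(\|p\|)$, and the steps in (7) are $O(\lambda_t\|p_t\|)$. Writing $W_t=W(p_t,q_t)$, we get for large $t$
$$W_{t+1}\le W_t-c\lambda_t\|p_t\|^2.\tag{8}$$
Since $|W_t|\le C\|p_t\|\to0$, this forces $W_t>0$ eventually. Then (8) gives $1/W_{t+1}\ge1/W_t+c\lambda_t$, so $W_t=O(1/L_k)$.

Next, $\sum_t\lambda_t\|p_t\|=\infty$, since otherwise $\log p_t$ would converge. Starting from a large time $t$, run until this sum has increased by an amount between $1$ and $2$. By (7), $\|p\|$ stays within a constant factor of $\|p_t\|$ during this period. By (8), $W$ falls by at least $c\|p_t\|$. It remains positive, so $\|p_t\|\le CW_t=O(1/L_k)$.

**Step 3: the next potential.** Put $y_t=L_kp_t$, which is bounded, and $\gamma_t=\eta_t/\Lambda_{k+1}$. Define
$$\Psi(y,q)=W(y,q)-\sum_{e\in\mathcal D_k}\kappa_e\log y_e.$$
Since $B\kappa=\mathbf 1$, system (7) becomes
$$\begin{aligned}\log y_{t+1}-\log y_t&=-\gamma_t\big(B\nabla_{\log y}\Psi+o(1)\big),\\ \vartheta_{t+1}-\vartheta_t&=-\gamma_t\big(\nabla_\vartheta\Psi+o(1)\big).\end{aligned}$$
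For bounded $y$, the first two derivatives of $\Psi$ in these coordinates are bounded. Hence
$$\Psi_{t+1}\le\Psi_t-\gamma_t\big(\|\nabla\Psi\|_2^2-o(1)\big).$$

If $\Psi_t$ is large, some $y_t(e)$ is small, and the derivative $y_e\Delta_e-\kappa_e$ is bounded away from zero. Thus $\Psi_t$ eventually decreases whenever it exceeds a fixed level. Its steps are $O(\gamma_t)$, so it is bounded above. Consequently, every coordinate of $y_t$ is bounded away from zero.

The zeros of $\nabla\Psi$ are regular $k$-pairs. At such a pair, $\Psi=\sum_e\kappa_e(1-\log y_e)$, which takes finitely many values by Lemma B.2. Lemma E.1 shows that the accumulation points of $(y_t,q_t)$ form a connected set of regular $k$-pairs.

Consider the continuation probabilities $P(h'|ha)$, for $(s,a)\in\mathcal D_k$ and $h\in s\cap\mathcal H_k$. They are continuous in $q$, and by Lemma B.2 they take finitely many values on regular pairs. So they are constant on the accumulation set. They determine $\mathcal S_{k+1}$ and the policy on it.

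Extend $\pi|_{\mathcal S_{\le k}}$ by any accumulation point $q$. Then $\pi_t\to\pi$ on $\mathcal S_{k+1}$, and Lemma C.1 gives $(\mathrm P_{k+1})$. The induction ends because the tree has finite depth. ∎

**Proof of Theorem 3.4(2).** Infosets are single nodes. Applying Lemma A.1 from the root downward shows that every clock is infinite.

Proceed by backward induction. Suppose the policies below $s$ converge to the subgame-perfect ones. The action values at $s$ then converge to distinct numbers $Q_a$. Apply Lemma E.1 to $x_t=\mathrm{softmax}(\bar\theta_t(s,\cdot))$, with
$$\gamma_t=\eta_tP_t(s),\qquad\Psi(x)=-\sum_ax_aQ_a,$$
and $D$ the squared norm of the gradient of $\Psi$ in the logits. The zeros of $D$ are the vertices of the simplex, so the policy at $s$ converges to a vertex. By Lemma A.3, that vertex is the best action. ∎

## F The Lower Bound

**Proof of Proposition 3.5.** At each of the nodes $1,\dots,2H$, the player exits or continues. Exiting at $j\le H$ pays $r_j=(H+1-j)/(2H)$, and exiting later pays $r_j=0$. Continuing through all nodes pays $1$.

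Let $V_j$ be the value at node $j$, with $V_{2H+1}=1$. Let $p_j$ be the probability of continuing and $x_j$ its log-odds. By (2), one step changes $x_j$ by
$$2\eta_tP_t(j)\,p_j(1-p_j)(V_{j+1}-r_j).\tag{9}$$

Let $T$ be the first iteration with $V_{H+1}>1/(4H)$. For $t<T$, backward induction gives $V_{j+1}\le r_j-1/(4H)$ for all $j\le H$. In particular, $V_1\le1/2$. It remains to show $T\ge\mathrm{tow}(H)$, so assume $T<\infty$ and put $v_j=\ell_T(j)/(4H)$.

*The last $H$ nodes.* For $j>H$, the step (9) is nonnegative and at most $2V_{H+1}$ times the increment of $\ell(H+1)$. Since $V_{H+1}=\prod_{j>H}p_j$, the quantity $1/V_{H+1}$ decreases by at most $2H$ times that increment. It starts at $2^H$, so
$$v_{H+1}\ge\frac{2^H-4H}{8H^2}\ge3.$$

*The first $H$ nodes.* For $j\le H$ and $t<T$, the step (9) is negative, so $p_j\le1/2$. The step is then at most $-1/(4H)$ times the increment of $\ell(j+1)$. Hence $p_j\le\exp(-\ell_t(j+1)/(4H))$.

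Each increment of $\ell(j)$ is $1/p_j$ times that of $\ell(j+1)$, and all increments are at most $1$. Comparing the sum with an integral gives
$$v_j\ge e^{-1/(4H)}\big(e^{v_{j+1}}-1\big)\ge2^{v_{j+1}},$$
where the last inequality uses $v_{j+1}\ge3$. Therefore $T\ge\ell_T(1)\ge v_1\ge\mathrm{tow}(H)$. ∎
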